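# Composite Optimization when Gradient-Dependent Curvature Holds Only on the Domain: Polynomial, Exponential and Unbounded Transients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a convex composite objective $f+h$ when the bound $\|\nabla^2 f(x)\|\le\ell(\|\nabla f(x)\|)$ is imposed only on $\operatorname{dom}h$. For constant $\ell$, this relaxation does not change the order of the oracle complexity. We show that for $\ell(s)=L_0+L_1s^p$ with $p>1$, it does. Let $R$ and $\Delta_0$ bound the initial distance and gap, and let $L$ be the curvature bound at the solution. Suppose that $\varepsilon\le\Delta_0/2$ and that $R$ exceeds an explicit threshold independent of $\Delta_0$ and $\varepsilon$. The dimension-free complexity is then $\Theta(R\sqrt{L/\varepsilon}+R(L_1\Delta_0^{p-1})^{1/(2-p)})$ for $1<p<2$, and $\Theta(R\sqrt{L/\varepsilon}+R\sqrt{LL_1}\,e^{L_1\Delta_0/4})$ for $p=2$. For $p>2$ and large $R$, there is a sharp critical gap of order $1/\log R$. Below it the accelerated rate holds, and above it halving the gap takes a number of calls linear in the dimension. The dimension-free lower bounds cover randomized methods that know $h$ and may query $f$ anywhere. All three regimes follow from upper and lower bounds for general $\ell$.

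**Keywords** composite optimization, gradient-dependent smoothness, oracle complexity, lower bounds

## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d}F(x):=f(x)+h(x),$$
with $f$ convex and $C^2$ on $\mathbb R^d$, and $h$ proper, closed and convex. Anonymous (2027) assumes $\|\nabla^2f\|\le\ell(\|\nabla f\|)$ on all of $\mathbb R^d$ and obtains the complexity $O(T_\ell+R\sqrt{\ell(\tau_\star)/\varepsilon})$. Here $\tau_\star=\|\nabla f(x^\star)\|$, and the transient $T_\ell$ does not depend on $\varepsilon$. The central tool is a localization theorem that bounds $\|\nabla f(x)-\nabla f(x^\star)\|$ by a function of the objective gap.

The algorithms of that paper never leave $\operatorname{dom}h$. The proof of localization can leave it, because it follows an unconstrained gradient flow. Under Lipschitz smoothness, accelerated proximal methods need the assumption only on $\operatorname{dom}h$ (Tseng, 2008). It is therefore natural to ask for the same strengthening under gradient-dependent curvature.

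We determine how far this is possible. For $\ell(s)=L_0+L_1s^p$ with $1<p\le2$, the leading term survives and we identify the optimal transient. For $p>2$, the transient may admit no bound in terms of $\ell,\tau_\star,R,\Delta_0$. Quadratic growth already appears in the log-cosine example of Anonymous (2027).

**Table 1:** First-order complexity for $\|\nabla f(x^\star)\|\le\tau$, $L=\ell(\tau)$ and $\varepsilon\le\Delta_0/2$. The last three rows concern $\ell(s)=L_0+L_1s^p$ and require $R$ to be large, as specified in the theorems.

| Work | Curvature bound | Complexity |
|---|---|---|
| Anonymous (2027) | any $\ell$, on $\mathbb R^d$ | $O(T_\ell+R\sqrt{L/\varepsilon})$ |
| Nesterov (2004); see Remark 10 | any $\ell$, on $\mathbb R^d$; $h$ an indicator | $O_{\ell,\tau}(1+R^2+R^2/\varepsilon^2)$ for every $\Delta_0$ |
| Theorem 8 | $1<p<2$, on $\operatorname{dom}h$ | $\Theta_p\big(R\sqrt{L/\varepsilon}+R(L_1\Delta_0^{p-1})^{1/(2-p)}\big)$ |
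| Theorem 8 | $p=2$, on $\operatorname{dom}h$ | $\Theta\big(R\sqrt{L/\varepsilon}+R\sqrt{LL_1}\,e^{L_1\Delta_0/4}\big)$ |
| Theorem 9 | $p>2$, on $\operatorname{dom}h$ | no dimension-free bound above a critical gap $\asymp1/\log R$ |

**Contributions.**

1. We prove a localization inequality that uses only points of $\operatorname{dom}h$, and we build an accelerated method on it. Its rate is governed by an effective curvature $\mathcal L(\delta)$.
2. We prove a lower bound for every $\ell$. As $R\to\infty$, it matches the upper bound up to a factor $\log(\Delta_0/\varepsilon)$ and a doubling of $\Delta_0$.
3. For $1<p\le2$, we determine the dimension-free complexity up to constant factors, provided $R\ge1500\int_\tau^\infty ds/\ell(s)$.
4. Whenever $U_\infty:=\int_\tau^\infty ds/\sqrt{\ell(s)}$ is finite, we show that the critical gap for dimension-free complexity is $(1+o(1))U_\infty^2/\log R$ as $R\to\infty$.

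**Related work.** The curvature model is due to Zhang et al. (2020) and Li et al. (2023). Accelerated methods for it include those of Vankov et al. (2025) and Tyurin (2026). For unconstrained $(L_0,L_1)$-smooth problems, Rudomanov et al. (2026) prove a lower bound with transient $L_1R$ and an upper bound within a logarithm. Lobanov (2026) removes that logarithm. Yu et al. (2026) allow a domain, but assume that $\ell$ is subquadratic and that $f$ is closed on an open domain, so that it diverges at the boundary. Lu & Mei (2023) treat locally Lipschitz gradients with instance-dependent constants.

The closest precursor is Drori (2018). He shows that a convex function that is $L$-smooth on an open convex set can violate the usual self-bounding inequality, and so may have no $L$-smooth convex extension. He asks whether the oracle complexities of the two classes differ significantly. For constant $\ell$ they differ by at most a constant factor. We show that for gradient-dependent $\ell$ the ratio can be infinite.

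Several ingredients are borrowed. The method modifies Tseng's three-sequence scheme. It retains a Bregman term in the potential inequality, as Rudomanov et al. (2026) do. Lengths in the Hessian metric are familiar from Nesterov & Todd (2002). The lower bound uses the resisting oracle of Nemirovski & Yudin (1983), smoothed in the spirit of Guzmán & Nemirovski (2015) with the entmax regularizer of Peters et al. (2019). It also uses an extra coordinate that carries the gradient, as in Anonymous (2027), and exponentially many nearly orthogonal directions, as in Feldman (2016).

## 2 Composite Localization on the Domain

Fix $\tau\ge0$ and a continuous nondecreasing function $\ell:[0,\infty)\to(0,\infty)$. Put $L:=\ell(\tau)$.

**Assumption 1** (Curvature on the domain). $\|\nabla^2f(x)\|\le\ell(\|\nabla f(x)\|)$ for every $x\in\operatorname{dom}h$.

An *instance* consists of $f$ and $h$ satisfying Assumption 1, together with an initial point $x^{(0)}$, such that some minimizer $x^\star$ obeys
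$$\|x^{(0)}-x^\star\|\le R,\qquad F(x^{(0)})-F^\star\le\Delta_0,\qquad\|\nabla f(x^\star)\|\le\tau .$$

A method knows $\ell,\tau,R,\Delta_0,\varepsilon$. It may query $(f,\nabla f)$ anywhere in $\mathbb R^d$, and it may make finitely many free proximal calls to $h$ between queries. Let $T_\varepsilon(d)$ be the least number of queries with which a deterministic method outputs a point of gap at most $\varepsilon$ on every $d$-dimensional instance. Set $T_\varepsilon:=\sup_dT_\varepsilon(d)$. The letters $c,C$ denote positive absolute constants.

We measure gradients on the scale
$$U(s):=\int_\tau^s\frac{dv}{\sqrt{\ell(v)}},\qquad u(x):=U(\|\nabla f(x)\|),\qquad\Lambda:=\ell\circ U^{-1}.$$
Then $u(x^\star)\le0$, and Assumption 1 reads $\|\nabla^2f(x)\|\le\Lambda(u(x))$. We also write
$$U_\infty:=\lim_{s\to\infty}U(s),\qquad r_\ell:=\int_\tau^\infty\frac{ds}{\ell(s)}=\int_0^{U_\infty}\frac{dw}{\sqrt{\Lambda(w)}} .$$

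For $x\in\operatorname{dom}h$ and $\kappa\in(0,1)$, let
$$\Delta(x):=F(x)-F^\star,\qquad D(x):=f(x^\star)-f(x)-\langle\nabla f(x),x^\star-x\rangle,\qquad x^\kappa:=(1-\kappa)x+\kappa x^\star .$$
The gap controls the gradient at the contracted point $x^\kappa$. The rest of the segment is controlled by $D(x)$. Appendix A contains the proofs.

**Lemma 2.** *For $x\in\operatorname{dom}h$ and $\kappa\in(0,1)$,*
$$u(x^\kappa)\le\sqrt{\Delta(x)\log(1/\kappa)},\qquad u(x)-u(x^\kappa)\le\sqrt{D(x)\,\kappa/(1-\kappa)} .$$

We also need curvature control along short steps.

**Lemma 3.** *Let $x,y\in\operatorname{dom}h$ and $\eta>0$. Suppose $u(x)\le w$ and $w+\eta<U_\infty$. If $\|y-x\|\le\eta/\sqrt{\Lambda(w+\eta)}$, then $|u(y)-u(x)|\le\eta$.*

By Lemma 2, a large gradient at a small gap forces $D(x)$ to be large. A large $D(x)$ in turn speeds up an accelerated method. The balance between the two effects is captured by the **effective curvature**
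$$\mathcal L(\delta):=\sup_{s\ge\tau}\ \ell(s)\,e^{-2U(s)^2/\delta}=\sup_{0\le w<U_\infty}\Lambda(w)\,e^{-2w^2/\delta}.$$
If $U_\infty<\infty$, then $\ell$ is unbounded and $\mathcal L\equiv\infty$.

## 3 Accelerated Proximal Gradient via Localization on the Domain

The method runs in stages. Each stage lowers a bound on the gap by a prescribed amount $\gamma$. Let $B$ be the closed ball of radius $R$ around $x^{(0)}$, and let $\Pi_B$ be the projection onto it.

**Algorithm 1** (One stage). **Require:** $\bar x,\gamma,N$.

Set $x_0=\bar x$, $z_0=x^{(0)}$, $A=4R^2/\gamma$ and $\eta=\sqrt\gamma/3$. For $k=0,\dots,N-1$:

1. Set $H_k=\Lambda(u(x_k)+\eta)$, $\ \theta_k=\min\{1/2,\ \eta/(10R\sqrt{H_k})\}$ and $\alpha_k=A\theta_k/(1-\theta_k)$.
2. Set $y_k=(1-\theta_k)x_k+\theta_kz_k$.
3. Set $\hat z_k=\operatorname{prox}_{ah}(z_k-a\nabla f(y_k))$ for the first $a\in\{\alpha_k,\alpha_k/2,\dots\}$ that gives $\|\hat z_k-z_k\|\le4R$.
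4. Set $x_{k+1}=(1-\theta_k)x_k+\theta_k\hat z_k$ and $z_{k+1}=\Pi_B(\hat z_k)$.

**Return** $x_N$.

Each iteration makes two first-order queries. The next lemma is stated with a cutoff $\bar w$ so that it also applies when $U_\infty<\infty$.

**Lemma 4.** *Let $0<\gamma\le\delta/2$ and $0<\bar w\le U_\infty$. Assume that $u(x)+\sqrt\gamma/3<\bar w$ whenever $\|x-x^{(0)}\|\le5R$ and $\Delta(x)\le\delta+\gamma$. Let*
$$H\ge\sup_{0\le w<\bar w}\Lambda(w)e^{-2w^2/(\delta+2\gamma)},\qquad N\ge5+7400R\sqrt{H/\gamma}.$$
*If $\|\bar x-x^{(0)}\|\le5R$ and $\Delta(\bar x)\le\delta$, then Algorithm 1 is well defined. Its output satisfies $\|x_N-x^{(0)}\|\le5R$ and $\Delta(x_N)\le\delta-\gamma$.*

If $U_\infty=\infty$, the assumption on $u$ is vacuous for $\bar w=\infty$. Chaining the stages therefore gives the following bound, which is trivial when $U_\infty<\infty$.

**Theorem 5.** *Let $\Delta_0=\delta_0>\dots>\delta_J>0$ satisfy $\delta_J\le\varepsilon$ and $\gamma_j:=\delta_j-\delta_{j+1}\le\delta_j/2$. Then*
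$$T_\varepsilon\le C\sum_{j<J}\Big(1+R\sqrt{\mathcal L(\delta_j+2\gamma_j)/\gamma_j}\Big).$$

## 4 Oracle Complexity Lower Bounds

In the main lower bound, $W$ fixes the gradient level that the method encounters. The parameter $b$ trades the initial gap against the size of the region where that level occurs.

**Theorem 6.** *Let $b>0$ and $0\le W<U_\infty$ satisfy*
$$\varepsilon\le bW+2b^2,\qquad\Delta_0\ge bW+4b^2,\qquad R\ge8\int_0^W\frac{e^{w/b}}{\sqrt{\Lambda(w)}}\,dw .$$
*Let $n$ be a positive integer with*
$$n\le\frac{R\sqrt{\Lambda(W)}\,e^{-W/b}}{512\,b}.$$
*Then $T_\varepsilon(d)\ge n$ for all $d\ge Cne^{3W/b}$. In sufficiently large dimension, every randomized method with fewer than $n$ queries fails with probability at least $3/4$ on some instance.*

*In both cases $\|\nabla f(x^\star)\|=\tau$, and $h$ is the indicator of a full-dimensional polytope that may be revealed to the method.*

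The candidate minimizers are well-separated points of the polytope. Away from the true one, $f$ has a large derivative across a thin direction of the polytope. This derivative permits large curvature, but the method cannot use it to descend. The curvature is spent on a smoothed maximum that reveals one coordinate of the minimizer's label per query.

Optimizing over $b$ and $W$ produces the same effective curvature as in the upper bound. Define
$$\Psi(\varepsilon,\Delta):=\sup_{\varepsilon\le\delta\le\Delta}\sqrt{\mathcal L(\delta)/\delta}.$$

**Corollary 7.** *For every $\ell,\tau$ and $0<\varepsilon\le\Delta_0/2$,*
$$c\,\Psi(\varepsilon,\Delta_0)\le\liminf_{R\to\infty}\frac{T_\varepsilon}R\le\limsup_{R\to\infty}\frac{T_\varepsilon}R\le C\log(\Delta_0/\varepsilon)\,\Psi(\varepsilon,2\Delta_0).$$

## 5 Three Growth Regimes

For superlinear growth up to quadratic, the two bounds agree to within constant factors.

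**Theorem 8.** *Let $\ell(s)=L_0+L_1s^p$ with $L_0,L_1>0$ and $1<p\le2$. Suppose $0<\varepsilon\le\Delta_0/2$ and $R\ge1500\,r_\ell$. Then*
$$T_\varepsilon=\begin{cases}\Theta\Big(R\sqrt{L/\varepsilon}+R\,(L_1\Delta_0^{p-1})^{1/(2-p)}\Big),&1<p<2,\\[6pt]\Theta\Big(R\sqrt{L/\varepsilon}+R\sqrt{LL_1}\,e^{L_1\Delta_0/4}\Big),&p=2,\end{cases}$$
*with constants depending only on $p$.*

The next theorem covers every $p>2$.

**Theorem 9.** *Suppose $U_\infty<\infty$ and $0<\varepsilon\le\Delta_0/2$.*

*(i) If $R\ge440\,r_\ell\,e^{U_\infty^2/\Delta_0}$, then $T_\varepsilon(d)\ge\lfloor c\,d\,e^{-3U_\infty^2/\Delta_0}\rfloor$ for every $d$. In particular, $T_\varepsilon=\infty$.*

*(ii) For each $\beta\in(0,1/2]$ there is $R_0=R_0(\ell,\tau,\beta)$ such that, for $R\ge R_0$,*
$$\Delta_0\le(1-\beta)\frac{U_\infty^2}{\log R}\ \Longrightarrow\ T_\varepsilon\le C\beta^{-3/2}R\sqrt{L/\varepsilon},$$
$$\Delta_0\ge(1+\beta)\frac{U_\infty^2}{\log R}\ \Longrightarrow\ T_\varepsilon=\infty .$$

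All lower bounds on $T_\varepsilon$ above come from Theorem 6, so they also hold for randomized methods. As a concrete case, take $\ell(s)=1+s^3$ and $\tau=0$. For any fixed $\Delta_0>0$ and sufficiently large $R$, halving the gap takes $\Omega(d)$ deterministic queries.

**Remark 10.** None of this growth in $\Delta_0$ or $d$ occurs when the curvature bound holds on all of $\mathbb R^d$ and $h$ is an indicator. For every $\ell$, the normalized projected gradient method of Nesterov (2004, Section 3.2) then needs at most
$$1+R^2\max\{\ell(\tau+1),\,(\tau+1)/\varepsilon\}^2$$
queries. Appendix A.7 recalls the short argument.

## 6 Conclusion

When the curvature bound holds only on $\operatorname{dom}h$, the effective curvature $\mathcal L$ takes the place of $\ell(\tau_\star)$. For $\ell(s)=L_0+L_1s^p$ with $p>1$ and large $R$, the optimal transient is polynomial in the initial gap, exponential in it, or unbounded, according to whether $p<2$, $p=2$ or $p>2$. Thus the global assumption of Anonymous (2027) has an effect even on methods that stay feasible.

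For $p=1$, a logarithmic gap remains between our bounds. The hard polytope has exponentially many vertices, and we make no claim about particular simple domains or about strongly convex objectives.

**AI disclosure.** This paper was written by an AI system. Its proofs have not been machine-checked.

## A Technical Proofs

### A.1 Proof of Lemmas 2 and 3

Consider a segment $x_t=x'+tv$, $t\in[0,1]$, in $\operatorname{dom}h$. Put $s(t)=\|\nabla f(x_t)\|$ and $\chi(t)=\langle\nabla^2f(x_t)v,v\rangle$. The function $s$ is Lipschitz. Since the Hessian is positive semidefinite, almost everywhere
$$|s'|\le\|\nabla^2f(x_t)v\|\le\sqrt{\ell(s)\chi}\le\ell(s)\|v\| .$$
It follows that
$$\Big|\frac d{dt}u(x_t)\Big|\le\sqrt{\chi(t)},\qquad\Big|\int_{s(0)}^{s(1)}\frac{ds}{\ell(s)}\Big|\le\|v\|. \tag{1}$$

For Lemma 2, take $x'=x^\star$ and $v=x-x^\star$. Taylor's formula and $-\nabla f(x^\star)\in\partial h(x^\star)$ give
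$$\int_0^1(1-t)\chi\,dt=f(x)-f(x^\star)-\langle\nabla f(x^\star),v\rangle\le\Delta(x),\qquad\int_0^1t\chi\,dt=D(x).$$
Integrate the first inequality of (1) over $[0,1-\kappa]$ and over $[1-\kappa,1]$. Both claims follow from Cauchy–Schwarz and $u(x^\star)\le0$, because
$$\int_0^{1-\kappa}\frac{dt}{1-t}=\log\frac1\kappa,\qquad\int_{1-\kappa}^1\frac{dt}t\le\frac\kappa{1-\kappa}.$$

For Lemma 3, the second inequality of (1) gives $\big|\int_{u(x)}^{u(y)}\Lambda^{-1/2}\big|\le\|y-x\|$. Suppose $|u(y)-u(x)|>\eta$. Then the range of integration strictly contains an interval of length $\eta$ adjacent to $u(x)$, on which $\Lambda\le\Lambda(w+\eta)$. The integral therefore exceeds $\eta/\sqrt{\Lambda(w+\eta)}$, a contradiction. ∎

### A.2 Proof of Lemma 4

Define
$$\mathcal E_k:=\Delta(x_k)+\frac{\|z_k-x^\star\|^2}{2A},\qquad\text{so that}\qquad\mathcal E_0\le\delta+\gamma/8 .$$
We show by induction that $z_k\in B\cap\operatorname{dom}h$, $\|x_k-x^{(0)}\|\le5R$ and $\mathcal E_k\le\mathcal E_0$. These properties give $u(x_k)+\eta<\bar w$, so $H_k$ is defined.

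*One step.* The search for $a$ ends because the proximal point tends to $z_k$ as $a\to0$. The point $z_{k+1}$ lies on the segment $[x^{(0)},\hat z_k]\subseteq\operatorname{dom}h$, and $\|\hat z_k-x^{(0)}\|\le5R$. This preserves the first two properties.

Both $y_k$ and $x_{k+1}$ lie within $10R\theta_k\le\eta/\sqrt{H_k}$ of $x_k$. By Lemma 3, $\|\nabla^2f\|\le H_k$ on the segment between them. Let $\hat F(x)=f(y_k)+\langle\nabla f(y_k),x-y_k\rangle+h(x)$. Taylor's formula and convexity give
$$F(x_{k+1})\le(1-\theta_k)F(x_k)+\theta_k\hat F(\hat z_k)+\tfrac12H_k\theta_k^2\|\hat z_k-z_k\|^2. \tag{2}$$
Strong convexity of the proximal subproblem gives
$$a\big(\hat F(\hat z_k)-\hat F(x^\star)\big)\le\tfrac12\|z_k-x^\star\|^2-\tfrac12\|\hat z_k-x^\star\|^2-\tfrac12\|\hat z_k-z_k\|^2. \tag{3}$$

We claim that (3) also holds with $\alpha_k$ in place of $a$. The ratio $\|z_k-\operatorname{prox}_{ah}(z_k-a\nabla f(y_k))\|/a$ is nonincreasing in $a$ (Beck, 2017, Theorem 10.9). If $a<\alpha_k$, the step $2a$ was rejected, and hence $\|\hat z_k-z_k\|>2R\ge\|z_k-x^\star\|$. The right side of (3) is then negative, and multiplying by $\alpha_k/a>1$ proves the claim.

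Multiply (2) by $A+\alpha_k=A/(1-\theta_k)$ and combine it with this form of (3). We have
$$(A+\alpha_k)H_k\theta_k^2\le1,\qquad\hat F(x^\star)=F^\star-D(y_k),\qquad\|z_{k+1}-x^\star\|\le\|\hat z_k-x^\star\| .$$
Dividing by $A$ and using $\alpha_k/A\ge\theta_k$ yields
$$\mathcal E_{k+1}\le\mathcal E_k-\theta_k\big(\Delta(x_{k+1})+D(y_k)\big). \tag{4}$$
This completes the induction.

*Curvature versus progress.* Put $m_k=2+D(y_k)/\gamma$ and $\kappa=1/m_k$. Lemma 2 gives $u(y_k)\le u(y_k^\kappa)+\sqrt\gamma$. We claim that
$$u(x_k)\le u(x_k^\kappa)+\sqrt\gamma+2\eta .$$
This is clear if $u(x_k)\le u(x_k^\kappa)$. Otherwise, apply Lemma 3 with $w=u(x_k)$ to the pairs $(x_k,y_k)$ and $(x_k^\kappa,y_k^\kappa)$. It gives $u(x_k)\le u(y_k)+\eta$ and $u(y_k^\kappa)\le u(x_k^\kappa)+\eta$, which proves the claim.

Now Lemma 2 at $x_k$ and Cauchy–Schwarz give
$$u(x_k)+\eta\le2\sqrt\gamma+\sqrt{(\delta+\gamma)\log m_k}\le\sqrt{(\delta+2\gamma)(4+\log m_k)} .$$
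Evaluating the supremum that bounds $H$ at $w=\max\{0,u(x_k)+\eta\}$ shows that $H_k\le e^8m_k^2H$. Hence
$$\theta_km_k\ge\min\Big\{1,\ \frac{\sqrt{\gamma/H}}{30e^4R}\Big\}. \tag{5}$$

*Counting steps.* Suppose $\Delta(x_N)>\delta-\gamma$. Then $\mathcal E_k>\delta-\gamma\ge\gamma$ for all $k\le N$. The distance term in $\mathcal E_k$ is at most $\gamma/2$, so $\Delta(x_k)>\gamma/2$. By (4), each step lowers $\mathcal E_k$ by at least $\gamma\theta_km_k/4$. The total decrease is less than $9\gamma/8$. Together with (5), this gives $N<\frac92\max\{1,30e^4R\sqrt{H/\gamma}\}$, contradicting the choice of $N$. ∎

### A.3 Proof of Theorem 6

Put
$$r=R/2,\qquad S=U^{-1}(W),\qquad\kappa=e^{-W/b}/4,\qquad I=\int_\tau^S\frac{e^{U(s)/b}}{\ell(s)}\,ds .$$
The hypotheses say that $I\le r/4$ and $n\le\kappa r\sqrt{\ell(S)}/(64b)$.

**Step 1: A profile in two variables.** We construct smooth functions $\varphi_0,\varphi_1,\varphi_2$ on $\mathbb R$. Associate with them
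$$\Phi(t,y)=\varphi_0(t)+\varphi_1(t)y+\tfrac12\varphi_2(t)y^2,\qquad M(t)=\begin{pmatrix}\varphi_0''/r^2&\varphi_1'/r\\\varphi_1'/r&\varphi_2\end{pmatrix}.$$
The matrix $M(t)$ is the Hessian of $\Phi$ at $(t,0)$ in the variables $(rt,y)$. We require the following properties for $t\in[0,1]$.

- **(P1)** $\varphi_0(1)=\varphi_0'(1)=0$, $\varphi_1(1)=\tau$, and $\varphi_1(t)\ge\tau$.
- **(P2)** $M(t)\succ0$ and $\|M(t)\|<\ell(\varphi_1(t))$.
- **(P3)** If $t\le\kappa$, then $\varphi_1(t)=S$ and $\|M(t)\|\le\ell(S)/2$.
- **(P4)** $|\varphi_0'(t)|\le b^2/\kappa$ and $bW-b^2-b^2t/\kappa\le\varphi_0(t)\le bW+b^2$.

For $s\in[\tau,S]$, define
$$\vartheta(s)=e^{-U(s)/b}\Big(1-\frac2r\int_\tau^s\frac{e^{U(v)/b}}{\ell(v)}\,dv\Big),\qquad\xi(s)=1+\frac{r\vartheta(s)\sqrt{\ell(s)}}b .$$
Then $\frac12e^{-U/b}\le\vartheta\le e^{-U/b}$ and $\vartheta'=-(\xi+1)/(r\ell)$. Thus $\vartheta$ decreases from $1$ to $\vartheta(S)\ge2\kappa$.

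Let $\bar\varphi_1$ be the inverse of $\vartheta$, extended by $S$ to the left and by $\tau$ to the right. Set
$$\bar\varphi_0(t)=\int_\tau^S\frac r{\xi(s)}\,(\vartheta(s)-t)_+\,ds,\qquad\bar\varphi_2(\vartheta(s))=\frac{\ell(s)\xi(s)}{\xi(s)+1},$$
with $\bar\varphi_2=0$ outside $[\vartheta(S),1]$. The associated matrix $\bar M$ vanishes outside this interval. At an interior point $t=\vartheta(s)$,
$$\bar M(t)=\frac{\ell(s)}{\xi+1}\begin{pmatrix}1/\xi&-1\\-1&\xi\end{pmatrix}\succeq0,\qquad\|\bar M(t)\|=\ell(s)\,\frac{\xi+1/\xi}{\xi+1}.$$
Since $\xi>1$ on the compact interval $[\tau,S]$, there is $\zeta>0$ such that $\|\bar M\|\le\ell(\bar\varphi_1)-\zeta$ almost everywhere.

Using $1/\xi\le b/(r\vartheta\sqrt\ell)$, we also obtain
$$|\bar\varphi_0'|\le\int_\tau^S\frac r\xi\,ds\le2b\int_0^We^{w/b}\,dw\le\frac{b^2}{2\kappa},$$
$$0\le bW-\bar\varphi_0(0)=\int_\tau^S\frac b{\xi\sqrt\ell}\,ds\le\frac{2b^2I}r\le\frac{b^2}2 .$$

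Let $\varphi_i(t)$ be the average of $\bar\varphi_i(t+\cdot)$ against a smooth probability density supported in $[0,\iota]$, where $\iota\le\kappa$. Then $M$ is the same average of $\bar M$. Properties (P1), (P3) and (P4) hold, and $M=0$ on $[0,\kappa]$. For small $\iota$, uniform continuity gives $\|M\|\le\ell(\varphi_1)-\zeta/2$.

Finally, add $\zeta'r^2(t-1)^2/2$ to $\varphi_0$ and $\zeta'$ to $\varphi_2$. This adds $\zeta'$ times the identity to $M$. For small $\zeta'>0$, all four properties hold.

**Step 2: A smooth maximum.** Put $\omega=b^2/(2n)$. For a finite vector $a$, define
$$\operatorname{smax}(a)=\max_{\lambda\ge0,\ \sum\lambda_j=1}\Big\{\langle\lambda,a\rangle+\frac{2\omega}3\Big(1-\sum_j\lambda_j^{3/2}\Big)\Big\}.$$
This function is convex and nondecreasing, and $\max a\le\operatorname{smax}(a)\le\max a+\omega$.

Its gradient is the maximizer $\lambda_j=\beta_j^2$, where $\beta_j=(a_j-\lambda_*)_+/\omega$ and $\lambda_*$ solves $\sum\beta_j^2=1$. By the implicit function theorem, $\lambda_*$ is a $C^1$ function of $a$. Hence $\operatorname{smax}$ is $C^2$, with Hessian
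$$\frac2\omega\Big(\operatorname{diag}\beta-\frac{\beta\beta^\top}{\sum_j\beta_j}\Big),$$
whose norm is at most $2/\omega$.

Since $\lambda_*\ge\max a-\omega$, any entry strictly below $\max a-\omega$ can be deleted without changing the function locally. We call such an entry *inactive*. With a single entry, $\operatorname{smax}$ is the identity.

**Step 3: The candidate minimizers.** Let $q\ge30/\kappa^2$ be an integer. Set $m=\lceil4n/\kappa\rceil$ and $j_0=\lceil\kappa m/2\rceil\ge2n$. The number of words in $[q]^m$ that agree with a given word in at least $j_0$ positions is at most
$$\binom m{j_0}q^{m-j_0}\le q^m\Big(\frac{2e}{\kappa q}\Big)^{j_0}\le q^{m-j_0/2}\le q^{m-n}.$$
The greedy Gilbert–Varshamov construction therefore gives $q^n$ words, any two of which agree in fewer than $\kappa m/2$ positions. Index them by $\sigma\in[q]^n$. Their normalized indicator vectors $v_\sigma\in\mathbb R^{m\times q}$ are unit vectors with $0\le\langle v_\sigma,v_{\sigma'}\rangle\le\kappa/2$ for $\sigma\ne\sigma'$.

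Write $x=(v,z,y)\in\mathbb R^{m\times q}\times\mathbb R^{n\times q}\times\mathbb R$. Append unused coordinates if a larger dimension is wanted. With $E_{i,l}$ the standard basis of $\mathbb R^{n\times q}$, define
$$X_\sigma=\Big(rv_\sigma,\ \frac r{\sqrt n}\sum_{i=1}^nE_{i,\sigma_i},\ 0\Big),\qquad K_0=\operatorname{conv}\big(\{0\}\cup\{X_\sigma:\sigma\in[q]^n\}\big).$$
Let $t_\sigma(x)=\langle v_\sigma,v\rangle/r$ and $\mu_{i,l}(x)=\sqrt n\,z_{i,l}/r$. Checking at $0$ and at each $X_{\sigma'}$ shows that, on $K_0$,
$$y=0,\quad0\le t_\sigma\le1,\quad\mu_{i,l}\ge0,\quad\sum_l\mu_{i,l}\le1,\quad t_\sigma\le\mu_{i,\sigma_i}+\kappa/2. \tag{6}$$

**Step 4: The function near $K_0$.** Put $G=16b^2/\kappa$. For a label $\sigma$ and a permutation $\pi$ of $[n]$, define
$$a_0=\Phi(t_\sigma,y)-Sy,\qquad a_j=bW+\Big(4-\frac jn\Big)b^2-G\,\mu_{\pi(j),\sigma_{\pi(j)}}\quad(1\le j\le n),$$
and let $\hat f=Sy+\operatorname{smax}(a_0,\dots,a_n)$. We claim that
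$$\|\nabla^2\hat f\|<\ell(\|\nabla\hat f\|)\quad\text{on }K_0. \tag{7}$$
Fix $x\in K_0$ and write $t=t_\sigma(x)$.

If $t\ge\kappa$, then (6) gives $\mu_{i,\sigma_i}\ge t/2$ for all $i$. By (P4),
$$a_0-a_j\ge7b^2t/\kappa-5b^2\ge2b^2>\omega\qquad(j\ge1).$$
Thus $\hat f=\Phi(t_\sigma,y)$ near $x$. Its Hessian has norm $\|M(t)\|$, and $\partial_y\hat f=\varphi_1(t)\ge0$. So (7) follows from (P2).

If $t\le\kappa$, then (P3) gives $\partial_ya_0=0$, and hence $\partial_y\hat f=S$. The gradients of $a_0,\dots,a_n$ are mutually orthogonal and have norm at most $G\sqrt n/r$. The chain rule gives
$$\|\nabla^2\hat f\|\le\frac{\ell(S)}2+\frac2\omega\cdot\frac{G^2n}{r^2}=\frac{\ell(S)}2+\frac{1024\,n^2b^2}{\kappa^2r^2}\le\frac34\ell(S).$$
This proves (7).

**Step 5: The instance.** Put $\nu=\kappa/(128n)$. The set $K_0$ is compact, and there are finitely many pairs $(\sigma,\pi)$. By continuity, we can choose $\rho>0$ so that on $O=\{x:\operatorname{dist}(x,K_0)<4\rho\}$, for every pair, (7) holds and
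$$\nabla^2a_0\succeq0,\qquad a_0\le bW+\tfrac32b^2,\qquad\mu_{i,l}\ge-\nu,\qquad\sum_l(\mu_{i,l})_+\le2. \tag{8}$$
The first of these uses $M\succ0$.

Mollifying the distance function gives a smooth convex $\psi$ with $|\psi-\operatorname{dist}(\cdot,K_0)|\le\rho/2$. Let $V=\Gamma(\psi-2\rho)$. Take $\Gamma$ so large that, for every pair $(\sigma,\pi)$:

- $V<a_1-\omega$ where $\operatorname{dist}(x,K_0)\le\rho$;
- $V>\max_{0\le j\le n}a_j+\omega$ where $3\rho\le\operatorname{dist}(x,K_0)<4\rho$.

Define
$$f=\begin{cases}Sy+\operatorname{smax}(a_0,\dots,a_n,V)&\text{on }O,\\Sy+V&\text{outside }O.\end{cases}$$
The two formulas agree on the outer shell of $O$, so $f\in C^2(\mathbb R^d)$. Its Hessian is positive semidefinite everywhere, so $f$ is convex.

Let $h$ be the indicator of the polytope $K=K_0+[0,\rho/\sqrt d]^d$, and let $x^{(0)}=0$. Near every point of $K$ we have $f=\hat f$, so Assumption 1 holds.

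Near $X_\sigma$ we have $f=\Phi(t_\sigma,y)$. By (P1), $f(X_\sigma)=0$, and $\nabla f(X_\sigma)$ is $\tau$ times the unit vector of the $y$-axis. Since $y\ge0$ on $K$, the point $X_\sigma$ minimizes $F$ and $F^\star=0$. Moreover,
$$\|X_\sigma\|=\sqrt2\,r\le R,\qquad f(0)\le bW+4b^2-b^2/n+\omega\le\Delta_0 .$$
We have thus defined an instance. None of $K$, $O$ and $V$ depends on $(\sigma,\pi)$.

**Step 6: Deterministic methods.** Take $q=\lceil30/\kappa^2\rceil$. The required dimension is $(m+n)q+1\le Cne^{3W/b}$.

We may assume that the method makes exactly $n-1$ queries $x^1,\dots,x^{n-1}$. Call its output $x^n$. On receiving $x^j$, choose the pair $(\pi(j),\sigma_{\pi(j)})$ to minimize $\mu_{i,l}(x^j)$ over all unused $i$ and all $l$. Answer with the value and gradient of
$$Sy+\operatorname{smax}(a_1,\dots,a_j,V)\ \text{ if }x^j\in O,\qquad Sy+V\ \text{ otherwise}. \tag{9}$$
Only choices already made enter this answer.

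Suppose $x^j\in O$. By (8), the chosen coordinate is at most $2/q$. Hence
$$a_j(x^j)\ge bW+3b^2-2G/q\ge bW+\tfrac52b^2. \tag{10}$$
By (8) again, $a_0$ is inactive at $x^j$. For $i>j$, minimality gives $a_i(x^j)\le a_j(x^j)-b^2/n$, so $a_i$ is inactive too.

All answers therefore agree with the final function $f$. If $x^n\notin K$, its gap is infinite. Otherwise $y\ge0$ at $x^n$, and (10) gives $F(x^n)\ge a_n(x^n)>\varepsilon$.

**Step 7: Randomized methods.** Take $q=\lceil1024n^2/\kappa^2\rceil$. Let $\pi$ be the identity and draw $\sigma$ uniformly. Run the method with the answers (9). Then $x^j$ is independent of $\sigma_j$.

If $x^j\in O$, then by (8) at most $2/\nu$ letters $l$ satisfy $\mu_{j,l}(x^j)>\nu$. So, with probability at least $1-2n/(\nu q)\ge3/4$, every $x^j\in O$ has $\mu_{j,\sigma_j}(x^j)\le\nu$.

Note that $G\nu=b^2/(8n)$. On this event, for $x^j\in O$ and $i>j$,
$$a_j(x^j)\ge bW+\tfrac52b^2,\qquad a_j(x^j)-a_i(x^j)\ge b^2/n-2G\nu>\omega .$$
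As in Step 6, the run coincides with the true run and its output has gap greater than $\varepsilon$. Averaging over $\sigma$ gives a fixed instance with failure probability at least $3/4$. ∎

### A.4 Proof of Corollary 7

The upper bound is Theorem 5 with $\delta_j=2^{-j}\Delta_0$.

For the lower bound, fix $\delta\in[2\varepsilon,\Delta_0]$ and $W\in[0,U_\infty)$. Let $b>0$ solve $bW+4b^2=\delta$. Then
$$bW+2b^2\ge\frac\delta2\ge\varepsilon,\qquad b\le\frac{\sqrt\delta}2,\qquad\frac Wb=\frac{W^2+4bW}\delta\le\frac{W^2}\delta+4. \tag{11}$$
The condition on $R$ in Theorem 6 holds for all large $R$. Hence
$$\liminf_{R\to\infty}T_\varepsilon/R\ge c\sqrt{\Lambda(W)/\delta}\;e^{-W^2/\delta}.$$
Take the supremum over $W$ and $\delta$. Since $\mathcal L$ is nondecreasing, extending the range of $\delta$ to $[\varepsilon,\Delta_0]$ costs at most a factor $\sqrt2$. ∎

### A.5 Proof of Theorem 8

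Here $U_\infty=\infty$. For every $w>0$, monotonicity of $\Lambda$ gives $r_\ell\ge w/\sqrt{\Lambda(w)}$. This has two consequences.

First, $R\sqrt{\mathcal L(\gamma)/\gamma}\ge R/(er_\ell)\ge1$ for every $\gamma>0$. The additive ones in Theorem 5 can therefore be dropped.

Second, apply Theorem 6 with $W=b$ and $b^2\in[\varepsilon/3,\Delta_0/5]$. Its integral is at most $er_\ell$, so its conditions hold. Its upper limit for $n$ is at least $R/(512er_\ell)\ge1$, so rounding down loses at most a factor of two. Thus
$$T_\varepsilon\ge cR\sqrt{\Lambda(b)}/b\qquad\text{for }\varepsilon/3\le b^2\le\Delta_0/5. \tag{12}$$
In particular, $T_\varepsilon\ge cR\sqrt{L/\varepsilon}$.

*The case $1<p<2$.* Up to constants depending on $p$,
$$\ell(\tau+s)\asymp L+L_1s^p,\qquad U(\tau+s)\asymp\min\big\{s/\sqrt L,\ s^{1-p/2}/\sqrt{L_1}\big\}.$$
Put $Z(w)=(L_1w^p)^{2/(2-p)}$. Inverting $U$ gives $\Lambda\asymp L+L^{p/2}Z^{1-p/2}+Z\asymp L+Z$. Consequently,
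$$\sqrt{\mathcal L(\delta)/\delta}\asymp\sqrt{\Lambda(\sqrt\delta)/\delta}\asymp\sqrt{L/\delta}+(L_1\delta^{p-1})^{1/(2-p)} .$$
Theorem 5 with $\delta_j=2^{-j}\Delta_0$ gives two geometric sums, which prove the upper bound. Inequality (12) with $b^2=\Delta_0/5$ gives the second term of the lower bound.

*The case $p=2$.* Direct integration gives $\Lambda(w)=L_0\cosh^2(\sqrt{L_1}\,w+w_0)$, where $w_0\ge0$ and $L_0\cosh^2w_0=L$. For $w\ge0$, it follows that
$$\tfrac14Le^{2\sqrt{L_1}w}\le\Lambda(w)\le Le^{2\sqrt{L_1}w}.$$
Hence $\mathcal L(\delta)\le Le^{L_1\delta/2}$ and $r_\ell\ge(LL_1)^{-1/2}$.

Apply Theorem 5 with $\gamma_j=\min\{1/L_1,\delta_j/2\}$, stopping once $\delta_j\le\varepsilon$. A stage with $\gamma_j=1/L_1$ costs $O(R\sqrt{LL_1}\,e^{L_1\delta_j/4})$. Every other stage halves $\delta_j$ and costs $O(R\sqrt{L/\delta_j})$. Both sums are geometric, which proves the upper bound.

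If $L_1\Delta_0\le32$, the second term of the claimed bound is dominated by the first, and (12) suffices. Otherwise take $b=2/\sqrt{L_1}$ and define $W$ by $W/b=L_1\Delta_0/4-4\ge4$. Then $bW+4b^2=\Delta_0$ and $bW+2b^2\ge\varepsilon$. The integral in Theorem 6 is at most $4/\sqrt{LL_1}\le4r_\ell$. The upper limit for $n$ is at least
$$\frac{R\sqrt{LL_1}}{2048}\,e^{L_1\Delta_0/4-4}\ge1 .$$
This proves the lower bound. ∎

### A.6 Proof of Theorem 9

Note that $r_\ell\le U_\infty/\sqrt L<\infty$.

(i) For $W<U_\infty$, choose $b$ as in (11) with $\delta=\Delta_0$. Then $e^{W/b}\le e^4e^{U_\infty^2/\Delta_0}$. The integral in Theorem 6 is at most $r_\ell e^{W/b}$, and $8e^4<440$, so all conditions of that theorem hold.

As $W\uparrow U_\infty$, we have $\Lambda(W)\to\infty$, while $b$ and $W/b$ stay bounded. Every positive integer $n$ is therefore admissible for some $W$. The required dimension is at most $Cne^{3U_\infty^2/\Delta_0}$, which proves (i).

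(ii) The second implication follows from (i), because its hypothesis gives $e^{U_\infty^2/\Delta_0}\le R^{1/(1+\beta)}$.

For the first, use stages with $\delta_0=\Delta_0$, $\gamma_j=\beta\delta_j/2$ and $\delta_{j+1}=\delta_j-\gamma_j$. Fix $S>\tau$ with $U(S)^2\ge(1-\beta/4)U_\infty^2$. Below, "large $R$" depends only on $\ell,\tau,\beta$.

Suppose that $\|x-x^{(0)}\|\le5R$ and $\Delta(x)\le\delta_j+\gamma_j$. Then $\Delta(x)\le(1-\beta/2)U_\infty^2/\log R$. Take $\kappa=1/(6R\,\ell(S+1))$. For large $R$, Lemma 2 gives $\|\nabla f(x^\kappa)\|\le S$. Moreover,
$$\|x-x^\kappa\|\le6R\kappa\le\int_S^{S+1}\frac{ds}{\ell(s)} .$$
By (1), $\|\nabla f(x)\|\le S+1$.

The bound on $\Delta_0$ tends to zero as $R\to\infty$. For large $R$, the hypothesis of Lemma 4 therefore holds at every stage with $\bar w=U(S+2)$. By continuity of $\Lambda$ at zero,
$$\sup_{0\le w<\bar w}\Lambda(w)e^{-2w^2/\delta}\longrightarrow L\qquad\text{as }\delta\to0 .$$
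So we may take $H=2L$ for large $R$. Stage $j$ then costs $O(R\sqrt{L/(\beta\delta_j)})$ queries. Summing this geometric sequence over $\delta_j>\varepsilon$ gives $O(\beta^{-3/2}R\sqrt{L/\varepsilon})$. ∎

### A.7 Proof of Remark 10

Put $\varrho=R/\sqrt N$. Starting from $x^{(0)}$, take $N$ projected steps of length $\varrho$ along $-g_k$, where $g_k=\nabla f(x_k)/\|\nabla f(x_k)\|$. If a gradient vanishes, stop at that minimizer.

Let $\varrho_k=\langle g_k,x_k-x^\star\rangle\ge0$. Then
$$\|x_{k+1}-x^\star\|^2\le\|x_k-x^\star\|^2-2\varrho\varrho_k+\varrho^2 ,$$
so $\varrho_k\le\varrho$ for some $k<N$. Convexity gives $f(x_k)\le f(x^\star+\varrho_kg_k)$.

Under the global assumption, (1) holds on every segment. It gives $\|\nabla f\|\le\tau+1$ within distance $1/\ell(\tau+1)$ of $x^\star$. For $\varrho\le\min\{1/\ell(\tau+1),\ \varepsilon/(\tau+1)\}$, the best iterate therefore has gap at most $\varepsilon$.

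The comparison point $x^\star+\varrho_kg_k$ may be infeasible. This is the step that fails under Assumption 1. ∎
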